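# Convergence of the Nonlinear Template Method

Claude

*Autonomous unpublished manuscript*

### A Short Proof and a Correction

**Abstract.** We revisit the convergence theorem for the nonlinear template method of Allamigeon, Gaubert, Magron and Werner, which certifies lower bounds of transcendental functions by sums of squares. The theorem asserts that the approximations converge uniformly, and that their minima and minimizers solve the original problem in the limit. We give a short proof, in which one estimate handles all the operations of the syntax tree. One correction to the statement is unavoidable: it is false when the complexity reduction step returns best $L_1$ under-approximations, as two examples show. It holds, for the same functions and feasible sets, once any positive multiple of the uniform norm is added to the $L_1$ criterion. The reduction step remains a semidefinite program.

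## 1 Introduction

### 1.1 Certified Bounds for Transcendental Functions

Computer assisted proofs, such as Hales' proof of the Kepler conjecture, need certified lower bounds for expressions that mix semialgebraic and transcendental operations. The nonlinear template method [1] encloses each subexpression between two semialgebraic functions, replaces enclosures that have become too complex by polynomials, and bounds the result by sums of squares (SOS). The following instance will serve as a test.

**Example 1.** Let $K:=[0,1]$, $\alpha:=1/\pi$ and $f(x):=x-x^\alpha$. This function vanishes at $0$ and $1$ and is negative in between. The method bounds $x^\alpha$ from above by a polynomial $r^+$. It may then replace $x-r^+(x)$ by an under-approximation of smaller degree.

### 1.2 The Convergence Problem

Let $K\subset\mathbb R^n$ be a nonempty compact set defined by finitely many polynomial inequalities. Let $\mathcal A$ be the algebra of functions built from polynomials by $+,-,\times,/,|\cdot|,\max,\min$ and roots, each operation being well defined on $K$. These functions are continuous.

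The objective $f$ is identified with a syntax tree $t$ whose leaves lie in $\mathcal A$. An inner node is one of $+,-,\times,/$, or a univariate function from a dictionary ($\exp$, $\log$, $\arctan$, real powers, etc.). As in [1], each univariate function is monotone on the interval where it is used. We want to compute
$$f^*:=\min_{x\in K}f(x).$$

At precision $p$, the method returns functions $t_p^-\le t\le t_p^+$ in $\mathcal A$. The main result of [1] consists of the proposition and the two corollaries of its Sect. 4.4. Under an Archimedean assumption, they assert the following.

- **(C1)** The nets $(t_p^-)$ and $(t_p^+)$ converge to $t$ uniformly on $K$.
- **(C2)** The minima of $t_p^-$ converge to $f^*$.
- **(C3)** Every limit point of a net of minimizers of $t_p^-$ minimizes $f$ on $K$.

### 1.3 Convergence Proofs in the Literature

Propagating enclosures through a syntax tree, and arguing by induction on it, goes back to Moore [12] and McCormick [11]. The template method was developed in [2, 3], and its formal side in [10]. For maxplus approximation without reduction, [2, Lemma 3.4 and Theorem 3.3] state a quadratic error bound and a convergence result for adaptively chosen points.

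The only argument for (C1)–(C3) that we know is in [1, Appendix B]. It uses Jackson's theorem, asymptotics derived from Gruber's work on convex bodies, a case analysis on the tree, and $\Gamma$-convergence. For the reduction step, it invokes an SOS hierarchy adapted from Lasserre and Thanh [9]. That hierarchy converges to a best $L_1$ under-approximation of *fixed* degree. Uniform convergence as the degree grows is then asserted, but it does not follow.

Best one-sided $L_1$ approximation was related to Gauss quadrature by Bojanić and DeVore [4]. See [6] for the case where the function to be approximated is itself a polynomial.

### 1.4 Contribution

We let the reduction step minimize $\|\cdot\|_1+w\|\cdot\|_\infty$ for a fixed weight $w\ge0$. The choice in [1] is $w=0$.

- **A short proof.** We prove (C1)–(C3) for every $w>0$, for minimax and maxplus approximations, with the reduction applied at any set of nodes or at none. Weierstrass' theorem and Taylor's formula replace the results of Jackson and Gruber. One estimate replaces the case analysis, and one chain of inequalities replaces $\Gamma$-convergence. No result of [1] is used.
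- **Necessity of a correction.** For $w=0$, all three assertions fail on Example 1. The statement printed in [1] therefore cannot be proved as it stands, and the condition $w>0$ is sharp.

Sect. 2 treats the reduction step. Sect. 3 describes the algorithm and proves its convergence. Sect. 4 presents the counterexamples, on which the convergence proof does not depend.

## 2 Application of SOS to Polynomial Under-approximation

We write $\|\cdot\|$ for the uniform norm on $K$ and $\mathbb R_d[x]$ for the polynomials of degree at most $d$. For $u$ continuous on a compact set $X$, let $E_d(u,X)$ be the uniform distance on $X$ from $u$ to $\mathbb R_d[x]$. By Weierstrass' theorem, $E_d(u,X)\to0$ as $d\to\infty$.

### 2.1 Liftings and SOS Certificates

Every $g\in\mathcal A$ has a *lifting* [8, Lemma 3]. This is a system of polynomial inequalities $g_1\ge0,\dots,g_l\ge0$, in $x$ and auxiliary variables, whose solution set projects onto the graph $\{(x,z):x\in K,\ z=g(x)\}$.

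Let $QM_k(g)$ be the set of polynomials $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are SOS and each term has degree at most $2k$. The integer $k$ is the *relaxation order*. We keep the hypothesis of [1] throughout.

**Assumption 1.** The liftings are Archimedean: for some $k$, the set $QM_k(g)$ contains a constant minus the sum of the squares of all the variables.

Putinar's theorem [14] then reads as follows:

> **(P)** If a polynomial $q(x,z)$ satisfies $q(x,g(x))>0$ on $K$, then $q\in QM_k(g)$ for all large $k$.

Conversely, $q\in QM_k(g)$ clearly implies $q(x,g(x))\ge0$ on $K$. Hence Lasserre's SOS bounds [7], namely $\sup\{\mu: z-\mu\in QM_k(g)\}$, increase to $\min_Kg$ as $k\to\infty$.

### 2.2 The Reduction Step

Fix $w\ge0$ and any probability measure $\lambda$ on $K$. In [1], it is the normalized Lebesgue measure of a box. For $g\in\mathcal A$ and $d\ge1$, set
$$v_d:=\inf\Big\{\int(g-h)\,d\lambda+w\|g-h\|\ :\ h\in\mathbb R_d[x],\ h\le g\text{ on }K\Big\}.$$
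Let $v_{dk}$ be the value of the semidefinite program
$$
(P_{dk})\qquad
\begin{cases}
\displaystyle\inf_{h\in\mathbb R_d[x],\ \varepsilon\in\mathbb R} & \displaystyle\int(g-h)\,d\lambda+w\varepsilon\\[2mm]
\text{s.t.} & z-h\in QM_k(g),\quad h+\varepsilon-z\in QM_k(g).
\end{cases}
$$
The constant $\int g\,d\lambda$ is not needed to solve it. When $w=0$, we drop $\varepsilon$ and the second constraint, which gives the program of [1, Sect. 4.2.2].

The first lemma is the usual shift argument, as in [9].

**Lemma 1.** *The sequence $(v_{dk})_k$ is non-increasing and converges to $v_d$.*

*Proof.* The feasible sets grow with $k$. The constraints imply $h\le g$ and, if $w>0$, $\|g-h\|\le\varepsilon$. So $v_{dk}\ge v_d$.

Now take $h\in\mathbb R_d[x]$ with $h\le g$, and $\eta>0$. By (P), the pair $(h-\eta,\ \|g-h\|+2\eta)$ is feasible for large $k$. Its cost is $\int(g-h)\,d\lambda+w\|g-h\|+(1+2w)\eta$. ∎

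*Remark 1.* For $w=0$, this also proves the fixed-degree theorem of [1, Sect. 4.2.2], which needs no correction. Indeed, an optimal solution $h_{dk}$ has $L_1$ error $v_{dk}$. Any accumulation point of $(h_{dk})_k$ thus lies below $g$ and has error $v_d$, so it is a best under-approximation.

For $w>0$, the *reduction* $R_dg$ is the polynomial $h$ of any feasible pair of $(P_{dk})$ with cost at most $v_d+1/d$. By Lemma 1, such pairs exist for all large $k$. We also allow $R_dg:=g$, since the method skips the reduction when $g$ has few lifting variables. In both cases $R_dg\le g$.

As in [1, Appendix B.1], the order $k$ is taken sufficiently large at each call. It cannot stay fixed, because the hierarchy of [1] requires $2k\ge d$.

**Lemma 2.** *Let $w>0$. If a net $(g_p)$ in $\mathcal A$ converges uniformly to $t$, and $d_p\to\infty$, then $R_{d_p}g_p$ converges uniformly to $t$.*

*Proof.* Write $g=g_p$, $d=d_p$ and $e:=E_d(t,K)+\|g-t\|$, so that $e\to0$. Some $q\in\mathbb R_d[x]$ satisfies $\|g-q\|\le e$. Then $0\le g-(q-e)\le2e$, whence
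$$w\,\|g-R_dg\|\ \le\ v_d+1/d\ \le\ 2(1+w)e+1/d\ \longrightarrow\ 0.\qquad∎$$

## 3 The Nonlinear Template Algorithm

### 3.1 Description of the Algorithm

We recall the recursive procedure of [1, Fig. 2]. At a node $t$, it first builds $g^-\le t\le g^+$ in $\mathcal A$ from the enclosures of the children.

1. **Leaf.** Take $g^\pm:=t$.
2. **Binary node** $t=\varphi(c_1,c_2)$. Take for $g^-$ and $g^+$ the minimum and the maximum of the four functions $\varphi(c_1^\pm,c_2^\pm)$, as in interval arithmetic. A division requires $0\notin[c_2^-(x),c_2^+(x)]$ for all $x\in K$.
3. **Unary node** $t=r(c)$. Take an interval $I$ containing the values of $c^\pm$, and approximations $r^-\le r\le r^+$ on $I$. Set $g^\pm:=r^\pm\circ c^\pm$ if $r$ increases, and $g^\pm:=r^\pm\circ c^\mp$ if $r$ decreases.

It then returns
$$t^-:=R_dg^-,\qquad t^+:=-R_d(-g^+),$$
so that $t^-\le t\le t^+$.

The interval $I$ may come from SOS bounds of any order, however coarse. As in [1, Appendix B.3], it stays in a fixed compact interval $J\supset c(K)$ on which $r$ is continuous and monotone. This can always be enforced by intersecting $I$ with $J$ and projecting the values of $c^\pm$ onto $J$, which only tightens the enclosure.

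There are two schemes for $r^\pm$.

- **Minimax.** Take $r^\pm:=P\pm E_N(r,I)$, where $P$ is a best uniform approximation of $r$ on $I$ of degree at most $N$. Since $I\subset J$,
$$|r^\pm(y)-r(y)|\le2E_N(r,J)\qquad(y\in I).\tag{3.1}$$
- **Maxplus.** Here $r'$ is $\gamma$-Lipschitz on $J$ for some $\gamma$, as holds for the $C^2$ functions of [1]. Given a finite set $S\subset I$, let $r^-$ be the maximum, and $r^+$ the minimum, over $a\in S$ of the respective parabolas
$$r(a)+r'(a)(y-a)\pm\tfrac12\gamma_a^\pm(y-a)^2 .$$
The $\gamma_a^\pm\le\gamma$ are any curvatures for which these parabolas enclose $r$ on $I$. By Taylor's formula, $\gamma_a^\pm=\gamma$ is admissible, and every admissible choice gives
$$|r^\pm(y)-r(y)|\le\gamma\operatorname{dist}(y,S)^2\qquad(y\in I).\tag{3.2}$$

A *precision* $p$ specifies a degree $d$ at each node and, at each unary node, either a degree $N$ or a finite set $s$. One takes $S=s\cap I$ with $s\subset J$, or $S=c(s)$ with $s\subset K$; both conventions appear in [1]. Degrees are ordered as usual, sets by inclusion, and precisions by the product order.

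With either convention, $S$ eventually contains any given finite subset of the compact set $c(K)$. Therefore
$$\rho_p:=\max_{x\in K}\operatorname{dist}(c(x),S)\longrightarrow0.\tag{3.3}$$

### 3.2 Convergence of the Algorithm

**Theorem 1 (Convergence of the approximations).** *Let $w>0$. Under Assumption 1, the functions $t_p^-$ and $t_p^+$ are defined for all large $p$ and converge to $t$ uniformly on $K$.*

*Proof.* We use induction on the tree. By Lemma 2, it suffices to show that $g_p^\pm\to t$ uniformly. This is trivial at a leaf.

Otherwise $t=\varphi\circ c$, where $c$ is the vector of the one or two children. By induction, $\delta_p:=\max_i\|c_{i,p}^+-c_{i,p}^-\|\to0$. At a unary node, let $Y:=J$. At a binary node, let $Y$ be a compact neighborhood of $c(K)$ in the open domain of $\varphi$. Let $\omega$ be the modulus of continuity of $\varphi$ on $Y$, for the maximum norm.

For large $p$, all the boxes $\prod_i[c_{i,p}^-(x),c_{i,p}^+(x)]$ lie in $Y$, and $g_p^\pm$ is defined. By construction, $g_p^\pm(x)=\varphi_p^\pm(y)$ for a vertex $y$ of this box, where $\varphi_p^\pm$ is $\varphi$ at a binary node and $r^\pm$ at a unary node. Since $|y-c(x)|\le\delta_p$,
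$$|g_p^\pm(x)-t(x)|\ \le\ |\varphi_p^\pm(y)-\varphi(y)|+\omega(\delta_p).$$
The first term is zero at a binary node. At a unary node, it is at most $2E_N(r,J)$ by (3.1), or at most $\gamma(\delta_p+\rho_p)^2$ by (3.2) and (3.3). These bounds and $\omega(\delta_p)$ are independent of $x$ and tend to zero. ∎

Let $x_p^*$ be any minimizer of $t_p^-$ on $K$, and let $m_p^*:=t_p^-(x_p^*)$. The comparison used in [1] for the optimal values also settles the minimizers.

**Corollary 1 (Convergence of optimal values and minimizers).** *Under the same hypotheses, $m_p^*\to f^*$, and every limit point of $(x_p^*)$ is a global minimizer of $f$ on $K$.*

*Proof.* Since $t_p^-\le f$,
$$m_p^*\ \le\ f^*\ \le\ f(x_p^*)\ \le\ m_p^*+\|f-t_p^-\| .$$
By Theorem 1, both $m_p^*$ and $f(x_p^*)$ tend to $f^*$. By continuity, $f$ equals $f^*$ at every limit point of $(x_p^*)$. ∎

This proves (C1)–(C3). By Sect. 2.1, the SOS bounds for $t_p^-$ increase to $m_p^*$ with the relaxation order. The certified lower bounds thus tend to $f^*$ when first $k$ and then $p$ go to the limit.

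*Remark 2.* A best $L_1$ under-approximation $h$ of $g$ need not be discarded. The function $\max(h,R_dg)$ lies between $R_dg$ and $g$, so Lemma 2 and its consequences hold for this reduction too. It costs one lifting variable.

## 4 Divergence for the Pure $L_1$ Criterion

In this section $w=0$. As assumed in [1, Sect. 4.4], the reduction returns an exact best $L_1$ under-approximation for the Lebesgue measure. Both propositions are proved in Appendix A.

**Proposition 1.** *In Example 1, use the minimax scheme of degree $N=2m$ and reductions of degree $d=2m-1$, either at every node or at the root only. As $m\to\infty$, the minimum of $t^-$ tends to $-\infty$. Moreover, every limit point of the minimizers of $t^-$ is a global maximizer of $f$.*

These precisions eventually exceed any given one in the product order. Hence (C1), (C2) and (C3) all fail.

Proposition 1 couples the two degrees. The next one shows that uniform convergence can fail even for a tree with a single leaf, where no coupling is involved.

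**Proposition 2.** *Let $K$ be the Euclidean unit ball of $\mathbb R^6$ and $g(x):=-\sqrt{1-\|x\|_2^2}$. Let $h_m$ be any best $L_1$ under-approximation of $g$ of degree at most $4m-2$. Then $h_m(0)\to-\infty$.*

The error created at the boundary concentrates at the center, much as in the Pinsky phenomenon for Fourier expansions [13].

## 5 Conclusion

The convergence of the nonlinear template method follows from the uniform continuity of the operations in the tree, provided that the reduction step preserves uniform limits. Best $L_1$ under-approximation lacks this property. Any positive weight on the uniform error restores it, at the cost of one scalar variable and one more SOS constraint.

We have not determined whether the best $L_1$ under-approximations of a fixed function of $\mathcal A$ on a box converge uniformly. By Proposition 1, a positive answer would not give (C1)–(C3) for $w=0$.

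## A Appendix: Proofs of the Counterexamples

### A.1 Preliminary Result

The following criterion is classical; see [4].

**Lemma 3.** *Let $Q$ be the orthogonal polynomial of degree $m$ for a positive integrable weight on $(0,1)$. Let $g$ be continuous on $[0,1]$ and differentiable on $(0,1)$. Suppose that $h_0\le g$ has degree at most $2m-1$ and equals $g$ at the zeros of $Q$. Then $h_0$ is the unique best under-approximation of $g$ of degree at most $2m-1$ for the weighted $L_1$ norm.*

*Proof.* Gauss quadrature at the $m$ zeros of $Q$ has positive weights and is exact in degree $2m-1$. So any competitor $h\le g$ has weighted integral at most that of $h_0$. Equality forces $h=g$ at these zeros. As they are interior points, we then have $h'=g'=h_0'$ there. Thus $h-h_0$ has $m$ double zeros and vanishes. ∎

### A.2 Proof of Proposition 1

Here $I=J=[0,1]$. Let $P$ be the minimax polynomial of $x^\alpha$ of degree at most $N=2m$, let $E\le1/2$ be its error, and let $a$ be its coefficient of $x^N$. We use three classical facts [5]:

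- The error $x^\alpha-P$ takes the values $\pm E$ alternately at $N+2$ points.
- Markov's inequality $\|P'\|\le2N^2\|P\|$ holds on $[0,1]$.
- The monic Chebyshev polynomial $T$ of degree $N$ on $[0,1]$ has norm $2^{1-2N}$.

*The error $E$ decays slowly.* Since $\|P\|\le2$, comparing the values at $0$ and at $\delta\in(0,1]$ gives $\delta^\alpha\le2E+4N^2\delta$. Choosing $\delta^{1-\alpha}=1/(8N^2)$ yields
$$E\ge\tfrac14(8N^2)^{-\alpha/(1-\alpha)}.$$
As $\alpha<1/3$, we get $mE\to\infty$.

*The coefficient $a$ is large and negative.* Suppose that a polynomial of degree at most $N$ meets $x^\alpha$ at $N+1$ points of $(0,1)$. By Rolle's theorem, its coefficient of $x^N$ is $\binom\alpha N\xi^{\alpha-N}$ for some $\xi\in(0,1)$. This is negative because $N$ is even. By alternation, $P$ is such a polynomial, so $a<0$.

If $|a|\,\|T\|<E$, then $x^\alpha-(P-aT)$ would still alternate in sign at $N+2$ points. The same argument would apply to $P-aT$, whose coefficient of $x^N$ is zero. This is a contradiction, so $|a|\ge16^mE/2$.

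*The reduction.* The leaves are left unchanged by the reduction. Put $g:=x-P-E$. This polynomial has leading term $|a|x^{2m}$ and satisfies $-2\le f-2E\le g\le f\le0$.

Let $L$ be the Legendre polynomial of degree $m$ shifted to $[0,1]$. It satisfies $L(0)^2=1$ and has leading coefficient $\binom{2m}m\le4^m/\sqrt{2m}$. Set
$$B:=|a|\binom{2m}m^{-2},\qquad h:=g-BL^2 .$$
Then $B\ge mE\to\infty$, and $h$ has degree at most $2m-1$. By Lemma 3, $h$ is the reduction of $g$, so $t^-=h$.

If the unary node is reduced as well, Lemma 3 shows that its upper approximation becomes $P+E+BL^2$. The root then receives $h$ and leaves it unchanged. In both cases,
$$\min_Kt^-\le h(0)\le-B\longrightarrow-\infty .$$

*The minimizers.* A minimizer $x$ of $h$ satisfies $-2-BL(x)^2\le h(x)\le-B$, so $L(x)^2\ge1-2/B$. Bernstein's inequality [15, Theorem 7.3.3] states that
$$\sqrt{x(1-x)}\,L(x)^2\le\frac1{\pi m}.$$
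Hence the minimizers accumulate only at $0$ or $1$, where $f$ attains its maximum. ∎

### A.3 Proof of Proposition 2

The average of $h_m$ over the orthogonal group is again a best under-approximation, with the same value at $0$. It has the form $-H(u)$, where $u:=1-\|x\|_2^2$ and $\deg H\le2m-1$. The variable $u$ has density $3(1-u)^2$ on $[0,1]$. So $H$ is a best over-approximation of $\sqrt u$ for this weight, and $h_m(0)=-H(1)$.

The corresponding orthogonal polynomial is the Jacobi polynomial [15, Chap. IV]
$$Q(u)=P_m^{(0,2)}(1-2u)=\sum_{j=0}^m\binom mj\binom{m+j+2}j(-u)^j,\qquad|Q(1)|=\binom{m+2}2 .$$
Comparing coefficients gives $1\le Q(-s)\le\exp(4m^2s)$ for $s\ge0$.

From the identity $\sqrt u=\frac1\pi\int_0^\infty\frac u{u+s}\frac{ds}{\sqrt s}$, we obtain
$$\sqrt u+\frac1\pi\int_0^\infty\frac{Q(u)^2}{Q(-s)^2}\,\frac{\sqrt s\,ds}{u+s}
\;=\;\frac1\pi\int_0^\infty\frac{u+s\,Q(u)^2/Q(-s)^2}{u+s}\,\frac{ds}{\sqrt s}.$$
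The numerator on the right vanishes at $u=-s$, so this function is a polynomial in $u$ of degree at most $2m-1$. The left side shows that it dominates $\sqrt u$, with equality at the zeros of $Q$. By Lemma 3, applied to $-\sqrt u$, it equals $H$.

Restricting the left integral to $s\le1/(4m^2)$ gives
$$H(1)\ \ge\ \frac1{2\pi e^2}\binom{m+2}2^2\int_0^{1/(4m^2)}\sqrt s\,ds\ \ge\ \frac m{96\pi e^2}\ \longrightarrow\ \infty.\qquad∎$$

## References

1. X. Allamigeon, S. Gaubert, V. Magron, B. Werner. Certification of real inequalities: templates and sums of squares. *Math. Program.* 151 (2015). Section numbers refer to arXiv:1403.5899.
2. X. Allamigeon, S. Gaubert, V. Magron, B. Werner. Certification of inequalities involving transcendental functions: combining SDP and max-plus approximation. *Proc. European Control Conference* (2013), 2244–2250. arXiv:1307.7002.
3. X. Allamigeon, S. Gaubert, V. Magron, B. Werner. Certification of bounds of non-linear functions: the templates method (2013). arXiv:1307.3231.
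4. R. Bojanić, R. DeVore. On polynomials of best one sided approximation. *Enseign. Math.* (2) 12 (1966), 139–164.
5. E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
6. J. Deng, Y. Feng, F. Chen. Best one-sided approximation of polynomials under $L_1$ norm. *J. Comput. Appl. Math.* 144 (2002), 161–174.
7. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11 (2001), 796–817.
8. J. B. Lasserre, M. Putinar. Positivity and optimization for semi-algebraic functions. *SIAM J. Optim.* 20 (2010), 3364–3383.
9. J. B. Lasserre, T. P. Thanh. Convex underestimators of polynomials. *J. Global Optim.* 56 (2013), 1–25.
10. V. Magron, X. Allamigeon, S. Gaubert, B. Werner. Formal proofs for nonlinear optimization. *J. Formalized Reasoning* 8 (2015). arXiv:1404.7282.
11. G. P. McCormick. Computability of global solutions to factorable nonconvex programs, Part I. *Math. Program.* 10 (1976), 147–175.
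12. R. E. Moore. *Interval Analysis*. Prentice-Hall, 1966.
13. M. A. Pinsky, N. K. Stanton, P. E. Trapa. Fourier series of radial functions in several variables. *J. Funct. Anal.* 116 (1993), 111–132.
14. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42 (1993), 969–984.
15. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
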